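\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rmn}{\R^{m\times n}}
\newcommand{\bounded}{\R^{m\times n}_{\le r}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\PL}{P\L}
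\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{Generic absence of spurious critical points singles out the desingularization of bounded-rank matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every smooth parameterization of the $m\times n$ matrices of rank at most $r$ creates spurious critical points for some cost functions.
We ask which ones avoid them for \emph{generic} cost functions, while preserving compact sublevel sets and the Polyak--\L ojasiewicz condition.
These are the two properties behind the global and local guarantees of Rebjock and Boumal.

The desingularization of Khrulkov and Oseledets qualifies, provided its Grassmannian is on the shorter side of the matrix.
We prove that there is essentially no other example.
A parameterization with both properties either factors smoothly through that desingularization, or has spurious critical points for an open set of targets in plain low-rank approximation.
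In the first case, if it also matches the local constants of the desingularization, then it is a fiber bundle over it.
As a by-product, a generic coercive cost has at least as many stationary points of each index as the Eckart--Young problem.
In particular, the Frobenius inner product minimizes the Euclidean distance degree for every rank.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given a cost function $f\colon\Rmn\to\R$, consider the problem
\begin{equation}\label{eq:P}\tag{P}
  \min_{X\in\bounded} f(X), \qquad\text{where}\qquad \bounded=\{X\in\Rmn:\rank X\le r\}.
\end{equation}
Transposing if necessary, we assume throughout that $1\le r<n\le m$.

A common way around the singularities of $\bounded$ is to choose a \emph{lift}: a smooth map $\psi\colon\N\to\Rmn$ on a connected Riemannian manifold, with image $\bounded$.
One then minimizes $f\circ\psi$.
This may create \emph{spurious} critical points, that is, critical points of $f\circ\psi$ whose image is not stationary for~\eqref{eq:P}.
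For instance, with $\psi(L,R)=LR^\top$ the origin is critical whatever the cost.

Khrulkov and Oseledets~\cite{KO} introduced to optimization the lift
\begin{equation}\label{eq:desing}
  \M=\{(X,P)\in\Rmn\times\Gr(n,n-r):XP=0\},\qquad \varphi(X,P)=X,
\end{equation}
called the \emph{desingularization}.
Here $\Gr(n,k)$ is the manifold of orthogonal projectors of rank $k$ on $\R^n$.
The projector may also act on the other side:
\[
  \M'=\{(X,P')\in\Rmn\times\Gr(m,m-r):P'X=0\},\qquad \varphi'(X,P')=X.
\]
Rebjock and Boumal~\cite{RB} showed that these lifts give algorithms both global convergence and fast local convergence, even at rank-deficient minimizers.
To isolate the reasons, we lift the simplest cost, the squared distance to a target $A\in\Rmn$:
\[
  g_A(y)=\tfrac12\|\psi(y)-A\|^2 .
\]
By~\cite[Prop.~2.10, Thm.~4.2]{RB}, both $\varphi$ and $\varphi'$ have the following properties.
\begin{enumerate}
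\item[(G)] The lift $\psi$ is proper, so it preserves compactness of sublevel sets.
\item[(L)] For all $X\in\bounded$, the function $g_X$ satisfies the Polyak--\L ojasiewicz (\PL) condition around each point of $\psi^{-1}(X)$.
\end{enumerate}
The factorization $LR^\top$ has neither.

No lift is free of spurious critical points for \emph{all} costs~\cite[\S2.3]{LKB25}, and the global guarantee in~\cite{RB} accordingly requires second-order criticality.
This leaves room for the following question.
\begin{quote}\itshape
  Which lifts satisfy \textup{(G)} and \textup{(L)} and have no spurious critical points for generic costs?
\end{quote}
We answer it completely, with no assumption on the dimension, symmetries or algebraic form of the lift.
The lift $\varphi$ qualifies, $\varphi'$ qualifies only if $m=n$, and every other example factors through one of those.

\subsection{Contributions}

\begin{itemize}
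\item In Section~\ref{sec:critical} we show that the critical points of $f\circ\varphi$ map exactly onto the Mordukhovich stationary points of~\eqref{eq:P}.
  No proper lift yields a smaller set.
  Generically none of them is spurious, even if the cost is perturbed only within a small subspace.
\item Section~\ref{sec:unique} contains the main results.
  \begin{itemize}
  \item Suppose a lift satisfies (G) and (L), and $g_A$ has no spurious critical points for a dense set of targets $A$.
    Then $\psi=\varphi\circ\pi$ for a smooth map $\pi$ transverse to the fibers of $\varphi$, up to transposition if $m=n$ (Theorem~\ref{th:main}).
  \item If the \PL{} constants are also comparable to those of $\varphi$, then $\pi$ is a fiber bundle.
    If moreover $\psi$ is one-to-one over matrices of rank $r$, then $\pi$ is a diffeomorphism (Theorem~\ref{th:bundle}).
  \end{itemize}
\item In Section~\ref{sec:consequences} we deduce that, for generic coercive costs, first-order methods on $\M$ accumulate only at stationary points from every initialization.
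  We also obtain sharp lower bounds on the number of stationary points of each index, with total $\binom nr$.
\end{itemize}

\subsection{Related work}

\paragraph{Lifts.}
Ha, Liu and Barber~\cite{HLB} proved that second-order critical points of the $LR^\top$ lift map to stationary points.
Levin, Kileel and Boumal~\cite{LKB23,LKB25} extended this to the desingularization.
They also characterized when a general lift preserves criticality at a given point for all costs.
Yang, Gao and Yuan~\cite{YGY} treated second-order stationarity, and Gao, Peng and Yuan~\cite{GPY} built desingularizations for tensors.
Criteria that quantify over all costs do not distinguish $\varphi$ from $\varphi'$, and in~\cite[Table~1]{RB} the choice of side is a matter of computational cost.
We know of no earlier result that recovers a lift of $\bounded$ from its optimization properties.

\paragraph{Stationarity and genericity.}
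Some first-order methods that work directly on $\bounded$ accumulate only at stationary points without any genericity assumption: see~\cite{OGA} for a review.
Pauwels~\cite[Thm.~1]{Pauwels} shows, following earlier work in tame optimization, that Mordukhovich stationary points of a semialgebraic problem are stationary after a generic linear perturbation.
Proposition~\ref{prop:generic} is a version of this for $\bounded$ that allows any $\mathrm C^2$ cost and perturbations in a subspace.
Over $\mathbb C$, the map~\eqref{eq:desing} is the Tjurina transform, a small resolution.
Proposition~\ref{prop:critical} is an elementary real counterpart to the irreducibility of the associated characteristic cycle~\cite{Zhang}.

\paragraph{Counting critical points.}
For generic $A$, the function $\|X-A\|^2$ has $\binom nr$ critical points on the matrices of rank $r$~\cite[Ex.~2.3]{DHOST}.
Kozhasov, Muniz, Qi and Sodomaco~\cite[Thm.~4.1]{KMQS} used Morse theory to prove that no other inner product gives fewer when $r=1$.
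By duality~\cite[\S5]{DHOST} this also covers $r=n-1$.
We follow their idea.
The desingularization removes the singularities that stand in the way for the other ranks.

\subsection{Conventions}\label{sec:conventions}

Smooth means $\mathrm C^\infty$, and manifolds have no boundary.
Matrix spaces carry the Frobenius inner product, and $\sigma_r(X)$ is the $r$th largest singular value of $X$.
A function $g$ satisfies \PL{} with constant $\mu>0$ around a minimizer $y$ if $g-g(y)\le\frac1{2\mu}\|\nabla g\|^2$ near $y$.

Let $X$ have rank $s$.
We write $\T_X$ and $\Nor_X$ for the tangent and normal spaces at $X$ to the manifold $\Rmn_s$ of matrices of rank $s$.
Matrices in $\T_X$ have rank at most $2s$, and
\[
  \Nor_X=\{G:X^\top G=0,\ GX^\top=0\}\cong\R^{(m-s)\times(n-s)}.
\]
For $s\le r$, the tangent cone to $\bounded$ at $X$ is~\cite[Thm.~3.2]{SU}
\begin{equation}\label{eq:cone}
  \T_X+\{E\in\Nor_X:\rank E\le r-s\}.
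\end{equation}
The point $X$ is \emph{stationary} if $\D f(X)$ is nonnegative on this cone.
This means $\nabla f(X)\in\Nor_X$ if $s=r$, and $\nabla f(X)=0$ if $s<r$.
It is \emph{Mordukhovich stationary} (M-stationary) if $\nabla f(X)$ is in the limiting normal cone~\cite{HLU}
\[
  \C_X=\{G\in\Nor_X:\rank G\le n-r\}.
\]
Stationary points are M-stationary, and the converse holds at rank $r$.
The set of pairs $(X,G)$ with $X\in\bounded$ and $G\in\C_X$ is closed.

For a lift $\psi$ we let $\Ls_y=\im\D\psi(y)$.
This linear space is contained in the tangent cone at $\psi(y)$.
The point $y$ is critical for $f\circ\psi$ exactly when $\nabla f(\psi(y))\in\Ls_y^\perp$.
Finally, we use that $\varphi$ restricts to a diffeomorphism over $\Rmn_r$~\cite[Rem.~2.14]{RB}.

\section{Critical points of the desingularization}\label{sec:critical}

This section shows that $\varphi$ has no spurious critical points for generic costs.
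The starting point is the first-order condition in~\cite[Cor.~3.6]{RB}, which reads
\begin{equation}\label{eq:perp}
  \big(\im\D\varphi(X,P)\big)^\perp=\{G:X^\top G=0,\ G=GP\}.
\end{equation}
This space has dimension $(m-s)(n-r)$, where $s=\rank X$.

\subsection{The role of the side}

\begin{proposition}\label{prop:critical}
  Let $f$ be $\mathrm C^1$.
  Every critical point of $f\circ\varphi$ maps to an M-stationary point.
  Conversely, for every proper lift $\psi$, each M-stationary point is the image of a critical point of $f\circ\psi$.
\end{proposition}
\begin{proof}
  A matrix $G$ in~\eqref{eq:perp} satisfies $\rank G\le\rank P=n-r$ and $GX^\top=G(XP)^\top=0$, so it is in $\C_X$.

  Now let $X$ have rank $s$ and suppose $G=\nabla f(X)\in\C_X$.
  Both $\ker X\cap\ker G$ and $\ker X^\top\cap\ker G^\top$ have dimension at least $r-s$.
  Hence there is $E\in\Nor_X\cap\Nor_G$ of rank $r-s$.
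  For $t>0$, the matrix $X+tE$ has rank $r$ and $G\in\Nor_{X+tE}$.
  Pick $y_t\in\psi^{-1}(X+tE)$, so that $\D\psi(y_t)^*G=0$.
  By properness, $y_t$ has an accumulation point $y\in\psi^{-1}(X)$ as $t\to0$, and $\D\psi(y)^*G=0$.
\end{proof}

\begin{remark}
  The first claim fails for $\varphi'$ when $m>n$.
  Let $A$ be \emph{any} target of rank at least $r$, and let $X$ be its SVD truncated to rank $r-1$.
  Choose $u\ne0$ with $A^\top u=0$, and let $I-P'$ project onto $\im X+\R u$.
  Then $G=X-A$ satisfies $GX^\top=0$ and $G=P'G$.
  By the transpose of~\eqref{eq:perp}, the point $(X,P')$ is critical for $g_A$.
  It is spurious because $\rank X<r$ and $G\neq0$.
\end{remark}

\subsection{Generic cost functions}

\begin{definition}
  A $\mathrm C^2$ cost is \emph{regular} if all its M-stationary points have rank $r$ and are nondegenerate critical points of its restriction to $\Rmn_r$.
\end{definition}

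If $f$ is regular then $f\circ\varphi$ is a Morse function without spurious critical points.
We write $f_B=f-\inner B\cdot$.
The next proposition applies in particular to $\W=\Rmn$.

\begin{proposition}\label{prop:generic}
  Let $f$ be $\mathrm C^2$.
  Let $\W\subseteq\Rmn$ be a subspace such that $\W^\perp$ contains no nonzero matrix of rank at most $2r$.
  Then $f_B$ is regular for almost all $B\in\W$.
\end{proposition}
\begin{proof}
  For $s\le r$, define
  \[
    \mathcal I_s=\{(X,B)\in\Rmn_s\times\W:\nabla f(X)-B\in\Nor_X\}.
  \]
  Since $\T_X\cap\W^\perp=\{0\}$, the orthogonal projection from $\W$ to $\T_X$ is onto.
  So $\mathcal I_s$ is a $\mathrm C^1$ bundle of affine spaces over $\Rmn_s$, with fibers parallel to $\W_X=\W\cap\Nor_X$, and $\dim\mathcal I_s=\dim\W$.

  For $s=r$, the projection $\mathcal I_r\to\W$ is singular at $(X,B)$ exactly when $X$ is a degenerate critical point of $f_B$ on $\Rmn_r$.
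  By Sard's theorem, the corresponding $B$ form a null set.

  Let $s<r$.
  We claim that $\W_X$ contains a matrix of rank $n-s$.
  Take $G_0\in\W_X$ of maximal rank and suppose that rank is less than $n-s$.
  Then there are nonzero $u,v$ with $X^\top u=G_0^\top u=0$ and $Xv=G_0v=0$, that is, $uv^\top\in\Nor_X\cap\Nor_{G_0}$.
  For $G\in\W_X$, the rank of $G_0+tG$ is constant for small $t$, so $G\in\T_{G_0}$.
  It follows that
  \[
    uv^\top\in\W_X^\perp=\W^\perp+\T_X .
  \]
  Thus $uv^\top-\dot X\in\W^\perp$ for some $\dot X\in\T_X$.
  This matrix has rank at most $2s+1\le2r$, and it is nonzero because $uv^\top\in\Nor_X$.
  This contradiction proves the claim.

  Choose a minor of size $n-s$ that is nonzero at $G_0$.
  The same minor of $\nabla f(X)-B$ is a polynomial on the fiber of $\mathcal I_s$ over $X$.
  It is not identically zero, since it has degree $n-s$ in the direction $G_0$.
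  It vanishes whenever $X$ is M-stationary for $f_B$, because $n-r<n-s$.
  By Fubini's theorem, the closed set of such pairs $(X,B)$ is null in $\mathcal I_s$.
  Its image in $\W$ is null too, since the projection is $\mathrm C^1$ and the dimensions agree.
\end{proof}

\section{Uniqueness of the desingularization}\label{sec:unique}

We now turn to arbitrary lifts.
A smooth map $\pi\colon\N\to\M$ is \emph{transverse to the fibers of $\varphi$} if $\im\D\pi(y)+\ker\D\varphi(\pi(y))=\T_{\pi(y)}\M$ for all $y$.
For $\psi=\varphi\circ\pi$, this is equivalent to
\begin{equation}\label{eq:transverse}
  \Ls_y=\im\D\varphi(\pi(y))\qquad\text{for all } y.
\end{equation}
In that case, $y$ is critical for $f\circ\psi$ exactly when $\pi(y)$ is critical for $f\circ\varphi$.

\begin{theorem}[Factorization]\label{th:main}
  For a lift $\psi$ that satisfies \textup{(G)} and \textup{(L)}, the following are equivalent.
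  \begin{enumerate}
  \item[\textup{(a)}] For a dense set of targets $A\in\Rmn$, the function $g_A$ has no spurious critical points.
  \item[\textup{(b)}] For every $\mathrm C^2$ cost $f$ and almost all $B\in\Rmn$, the function $f_B\circ\psi$ has no spurious critical points.
  \item[\textup{(c)}] For every $\mathrm C^1$ cost $f$, the critical points of $f\circ\psi$ map to M-stationary points.
  \item[\textup{(d)}] We have $\psi=\varphi\circ\pi$ for a smooth map $\pi\colon\N\to\M$ transverse to the fibers of $\varphi$, or $m=n$ and the same holds with $\varphi'$.
  \end{enumerate}
\end{theorem}

For the desingularization, (L) comes with a constant.
At a matrix $X$ of rank $r$, any number below $\sigma_r(X)^2/(2\alpha+\sigma_r(X)^2)$ works, where $\alpha>0$ is a parameter of the metric~\cite[Prop.~4.10]{RB}.
The next property asks for the same up to a locally bounded factor.
\begin{enumerate}
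\item[(U)] For each compact $K\subseteq\N$ there is $c>0$ such that, whenever $y\in K$ and $X=\psi(y)$ has rank $r$, the function $g_X$ satisfies \PL{} around $y$ with constant $c\,\sigma_r(X)^2$.
\end{enumerate}
Neither (L) nor (U) depends on the metric of $\N$.

\begin{theorem}[Uniqueness]\label{th:bundle}
  A lift $\psi$ satisfies \textup{(G)}, \textup{(L)}, \textup{(U)} and \textup{(a)} if and only if $\psi=\varphi\circ\pi$ for a smooth fiber bundle $\pi\colon\N\to\M$ with compact fibers, or $m=n$ and the same holds with $\varphi'$.

  If such a lift is one-to-one over $\Rmn_r$ then $\pi$ is a diffeomorphism.
  If $\dim\N=(m+n-r)r$ and $n\ge3$ then $\pi$ is a diffeomorphism or a double cover.
\end{theorem}

A familiar bundle of this kind is the lift $(L,V)\mapsto LV^\top$ with $L\in\R^{m\times r}$ and $V^\top V=I_r$.

The difficult implication is (a) $\Rightarrow$ (d).
We first show that (a) forces the inclusion
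\begin{equation}\label{eq:star}
  \Ls_y^\perp\subseteq\C_{\psi(y)}\qquad\text{for all } y\in\N.
\end{equation}
This inclusion then determines $\Ls_y$, and from there we recover $\psi$ itself.

\subsection{Spurious critical points that persist}

We use the following result~\cite[Thm.~2.16, Cor.~2.17]{RBfast}.
If a smooth function satisfies \PL{} around a minimizer, then the nearby minimizers form a smooth submanifold whose tangent spaces are the kernels of the Hessian.
The Hessian of $g_X$ at $z\in\psi^{-1}(X)$ is $Q_z=\D\psi(z)^*\D\psi(z)$.
Under (G) and (L), each connected component $F$ of a fiber of $\psi$ is therefore a compact smooth submanifold with
\begin{equation}\label{eq:clean}
  \T_zF=\ker\D\psi(z)=\ker Q_z .
\end{equation}

A single spurious critical point may be degenerate and vanish under perturbation.
We use Sard's theorem to find a whole compact manifold of them that is nondegenerate in the normal directions.
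Such a manifold leaves a critical point after any small perturbation, by a classical argument (see for example~\cite{Weinstein}).

\begin{proposition}\label{prop:persist}
  Suppose $\psi$ satisfies \textup{(G)} and \textup{(L)} but not~\eqref{eq:star}.
  Then $g_A$ has a spurious critical point for all $A$ in a nonempty open set.
\end{proposition}
\begin{proof}
  Let~\eqref{eq:star} fail at $y$, let $X=\psi(y)$, and let $F$ be the component of $\psi^{-1}(X)$ that contains $y$.

  \emph{Step 1: choice of a gradient.}
  By~\eqref{eq:clean}, the spaces $\Ls_z^\perp$ form a smooth vector bundle over $F$.
  The set
  \[
    \mathcal B=\{(z,G):z\in F,\ G\in\Ls_z^\perp\setminus\C_X\}
  \]
  is open in that bundle and nonempty.
  Define $e(z,G)=G$ on $\mathcal B$ and let $k\ge1$ be the maximal rank of $\D e$.
  Choose a linear map $\Pi\colon\Rmn\to\R^k$ such that $\Pi\circ e$ is a submersion at some point.
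  The image of $\Pi\circ e$ has nonempty interior, so by Sard's theorem it contains a regular value.
  Write that value as $\Pi G$ with $G\in e(\mathcal B)$, and fix this $G$.
  Then $\D e$ has rank $k$ at all points of $e^{-1}(G)$, and by maximality also in a neighborhood of that set.
  We have $e^{-1}(G)=Z\times\{G\}$, where
  \[
    Z=\{z\in F:\D\psi(z)^*G=0\}.
  \]
  The set $Z$ is nonempty and compact.
  By the constant rank theorem it is a smooth submanifold, and $v\in\T_zZ$ if and only if $(v,0)\in\T_{(z,G)}\mathcal B$.

  The gradient of $\ell=\inner G{\psi(\cdot)}$ vanishes on $Z$.
  Let $H_z$ be the Hessian of $\ell$ at $z\in Z$.
  Since $\ell$ is constant on $F$,
  \begin{equation}\label{eq:isotropic}
    \inner v{H_zv}=0\qquad\text{for all } v\in\T_zF.
  \end{equation}
  Inside $F\times\Rmn$, the manifold $\mathcal B$ is locally the zero set of $(z',G')\mapsto\D\psi(z')^*G'$.
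  By~\eqref{eq:clean}, this is a section of the bundle with fibers $(\T_{z'}F)^\perp$, and it is surjective in $G'$.
  So $\T_{(z,G)}\mathcal B$ is the kernel of its derivative $(v,\dot G)\mapsto H_zv+\D\psi(z)^*\dot G$.
  We conclude that
  \begin{equation}\label{eq:TZ}
    \T_zZ=\T_zF\cap\ker H_z .
  \end{equation}

  \emph{Step 2: choice of a target.}
  Let $A=X+tG$, so that $g_A=g_X-t\ell$ up to a constant.
  Each $z\in Z$ is critical for $g_A$, with Hessian $Q_z-tH_z$.
  By~\eqref{eq:clean} and compactness, we can fix $t>0$ so small that this quadratic form is positive definite on $(\T_zF)^\perp$ for all $z\in Z$.

  We claim that $\ker(Q_z-tH_z)=\T_zZ$.
  The inclusion $\supseteq$ follows from~\eqref{eq:TZ}.
  Conversely, suppose $(Q_z-tH_z)(v+w)=0$ with $v\in\T_zF$ and $w\in(\T_zF)^\perp$.
  Take the inner product with $v$ and use~\eqref{eq:isotropic} to get $\inner v{H_zw}=0$.
  The inner product with $w$ then gives $\inner w{(Q_z-tH_z)w}=0$, so $w=0$.
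  Hence $H_zv=0$, and $v\in\T_zZ$ by~\eqref{eq:TZ}.

  \emph{Step 3: perturbation.}
  Take a tubular neighborhood of $Z$ in $\N$.
  By Step~2, each $z\in Z$ is a nondegenerate critical point of the restriction of $g_A$ to the normal slice through $z$.
  Apply the implicit function theorem and compactness of $Z$.
  For $A'$ near $A$, the slicewise critical points of $g_{A'}$ near $Z$ form a smooth section $Z_{A'}$ of the tubular neighborhood, which tends uniformly to $Z$ as $A'\to A$.

  Let $y'$ minimize $g_{A'}$ on the compact manifold $Z_{A'}$.
  The differential of $g_{A'}$ at $y'$ vanishes along $Z_{A'}$ and along the slice, so $y'$ is critical.
  As $A'\to A$, the pair $(\psi(y'),\psi(y')-A')$ tends to $(X,-tG)$, and $-tG\notin\C_X$.
  By the closedness noted in Section~\ref{sec:conventions}, $\psi(y')$ is not M-stationary when $A'$ is close enough to $A$.
  In particular, it is not stationary.
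\end{proof}

\subsection{The image of the differential}

Flanders' theorem~\cite{Flanders} states the following for $p\ge q\ge k$.
A linear subspace of $\R^{p\times q}$ whose matrices all have rank at most $k$ has dimension at most $pk$.
In case of equality, it consists of all matrices whose row space lies in a fixed $k$-dimensional subspace, or $p=q$ and it is the transpose of such a space.
Under~\eqref{eq:star} we can apply this both to $\Ls_y$ and to its orthogonal complement.

\begin{lemma}\label{lem:linear}
  Let $X=\psi(y)$ have rank $s$ and suppose $\Ls_y^\perp\subseteq\C_X$.
  Then $\dim\Ls_y^\perp=(m-s)(n-r)$, and
  \begin{enumerate}
  \item[\textup{(i)}] $\Ls_y=\im\D\varphi(X,P)$ for some $(X,P)\in\M$, or
  \item[\textup{(ii)}] $m=n$ and $\Ls_y=\im\D\varphi'(X,P')$ for some $(X,P')\in\M'$.
  \end{enumerate}
  When $m=n$, the two hold together if and only if $s=r$.
\end{lemma}
\begin{proof}
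  Since $\Ls_y^\perp\subseteq\Nor_X$, we have $\Nor_X=(\Ls_y\cap\Nor_X)\oplus\Ls_y^\perp$.
  Matrices in the first summand have rank at most $r-s$ by~\eqref{eq:cone}.
  Those in the second have rank at most $n-r$.
  Flanders' theorem bounds the two dimensions by $(m-s)(r-s)$ and $(m-s)(n-r)$.
  These bounds add up to $\dim\Nor_X$, so both are attained.

  Apply the equality case to $\Ls_y^\perp$.
  Up to transposition when $m=n$, it consists of all $G\in\Nor_X$ whose row space lies in a fixed subspace of $\ker X$ of dimension $n-r$.
  If $P$ is the projector onto that subspace, then $XP=0$ and $\Ls_y^\perp$ is the space~\eqref{eq:perp}.

  The rows of the matrices in $\Ls_y^\perp$ span a space of dimension $n-r$ in case (i), and $n-s$ in case (ii).
  So the cases exclude each other if $s<r$.
  If $s=r$ and $m=n$, both say that $\Ls_y=\T_X$.
\end{proof}

\subsection{Factorization through the desingularization}

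Where $\psi$ has rank $r$, the projector must be the one onto $\ker\psi$.
We need to extend it smoothly across the points where the rank drops.
The tool is a smooth instance of the de Rham--Saito division lemma~\cite{Saito}.

\begin{lemma}\label{lem:division}
  Let $w(Y,z)\in\R^m$ be smooth near a point of $\R^{m\times r}\times\R^d$, and suppose the matrix $[\,Y\ \ w(Y,z)\,]$ always has rank at most $r$.
  Then $w(Y,z)=Yh(Y,z)$ near that point, for some smooth $h$ with values in $\R^r$.
\end{lemma}
\begin{proof}
  The vanishing of the minors of size $r+1$ is a homogeneous linear system in $w$ with polynomial coefficients.
  The ring of smooth germs at a point is flat over the ring of analytic germs~\cite[Cor.~VI.1.12]{Malgrange}, which is flat over the polynomial ring.
  Hence every smooth solution of such a system is locally a finite combination, with smooth coefficients, of polynomial solutions.
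  We may thus assume that $w$ is polynomial.

  Over the field of rational functions, $Y$ has rank $r$, so $w=Yh$ with $h$ rational.
  By Cramer's rule, $\det(Y_I)\,h$ is polynomial for every $r\times r$ submatrix $Y_I$.
  As $m>r$, there are at least two such determinants.
  They are irreducible and not proportional, hence coprime.
  It follows that $h$ is polynomial.
\end{proof}

\begin{proposition}\label{prop:factor}
  A proper lift that satisfies~\eqref{eq:star} also satisfies \textup{(d)}.
\end{proposition}
\begin{proof}
  Let $\mathcal R$ and $\mathcal R'$ be the sets of points in cases (i) and (ii) of Lemma~\ref{lem:linear}.
  They cover $\N$.

  \emph{Step 1: local factorization.}
  Let $y\in\mathcal R$, with $(X,P)$ as in (i).
  Choose an orthogonal matrix $[\,V\ \ V_\perp]$ with $P=V_\perp^{}V_\perp^\top$.
  By~\eqref{eq:perp}, $\Ls_y$ contains $KV^\top$ for all $K\in\R^{m\times r}$.
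  So $Y=\psi V$ is a submersion at $y$, and we can complete it to local coordinates $(Y,z)$ on $\N$.
  Lemma~\ref{lem:division} applies to each column of $\psi V_\perp$ and gives $\psi V_\perp=YH$ with $H$ smooth.
  Therefore, near $y$,
  \begin{equation}\label{eq:normalform}
    \psi(Y,z)=Y\big(V^\top+H(Y,z)V_\perp^\top\big).
  \end{equation}
  The second factor has rank $r$, so the projector onto its kernel is a smooth function of $(Y,z)$.
  Together with $\psi$, it defines a smooth map $\pi$ to $\M$ such that $\psi=\varphi\circ\pi$.

  For $y'$ near $y$ we get $\Ls_{y'}\subseteq\im\D\varphi(\pi(y'))$.
  The dimensions agree by Lemma~\ref{lem:linear} and~\eqref{eq:perp}, so equality holds.
  In particular, $\mathcal R$ is open.
  Moreover $\rank\psi=\rank Y$, so the points where $\psi$ has rank $r$ are dense in $\mathcal R$.
  At those points $\pi$ is determined by $\psi$.
  The local maps therefore agree on overlaps and define $\pi\colon\mathcal R\to\M$, which satisfies~\eqref{eq:transverse} on $\mathcal R$.
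  If $m>n$ then $\mathcal R=\N$ and we are done.

  \emph{Step 2: the side is constant.}
  Let $m=n$.
  Step~1 also applies to $\mathcal R'$, by transposition.
  The sets $\mathcal S=\N\setminus\mathcal R'$ and $\mathcal S'=\N\setminus\mathcal R$ are closed and disjoint.
  By Lemma~\ref{lem:linear}, their union is $\{\rank\psi<r\}$.
  We must show that one of them is empty.

  Suppose $\mathcal S$ is nonempty.
  The proper function $g_0=\frac12\|\psi\|^2$ has a minimizer $y$ on $\mathcal S$, with coordinates $(Y_0,z_0)$ as in Step~1.
  For small $t$, the curve $((1-t)Y_0,z_0)$ stays in $\mathcal R\cap\{\rank\psi<r\}=\mathcal S$.
  We have $g_0=\frac12\|Y\|^2+\frac12\|\psi V_\perp\|^2$ and $\psi(y)V_\perp=0$.
  So the derivative of $g_0$ along the curve at $t=0$ is $-\|Y_0\|^2$, which forces $Y_0=0$.
  Thus $\mathcal S$ meets $\psi^{-1}(0)$.
  The same holds for $\mathcal S'$ if it is nonempty.

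  It now suffices to show that $\psi^{-1}(0)$ is connected.
  If $y$ is critical for $g_0$ then $X=\psi(y)$ is in $\C_X$ by~\eqref{eq:star}, so $X^\top X=0$.
  Hence $g_0$ has no positive critical values, and $\{g_0\le a\}$ is a deformation retract of $\{g_0\le b\}$ for $0<a<b$~\cite[Thm.~3.1]{Milnor}.
  Two points of $\{g_0\le a\}$ are joined by a path in $\N$, and that path lies in some $\{g_0\le b\}$.
  So $\{g_0\le a\}$ is connected for all $a>0$.
  The fiber $\psi^{-1}(0)$ is a nested intersection of these compact connected sets, and is therefore connected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
  Propositions~\ref{prop:persist} and~\ref{prop:factor} give (a) $\Rightarrow$ (d).
  Identity~\eqref{eq:transverse} and Proposition~\ref{prop:critical} (transposed if needed) give (d) $\Rightarrow$ (c).
  Proposition~\ref{prop:generic} gives (c) $\Rightarrow$ (b).
  For (b) $\Rightarrow$ (a), take $f=\frac12\|\cdot\|^2$.
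\end{proof}

\subsection{From transversality to a fiber bundle}

Property (U) gives control of $\pi$ in the remaining directions, those along the fibers of $\varphi$.

\begin{proof}[Proof of Theorem~\ref{th:bundle}]
  Let $\pi$ be a bundle with compact fibers.
  It is a proper submersion, so on compact sets $\|\nabla(g\circ\pi)\|$ is at least a constant times $\|(\nabla g)\circ\pi\|$, uniformly in $g$.
  Thus $\varphi\circ\pi$ inherits (G), (L), (U) and (a) from $\varphi$.

  Conversely, suppose $\psi$ has these four properties.
  By Theorem~\ref{th:main} we may assume $\psi=\varphi\circ\pi$ with~\eqref{eq:transverse}.
  To show that $\pi$ is a submersion at $y$, it is enough to show that each $v\in\ker\D\varphi(\pi(y))$ is in $\im\D\pi(y)$.

  Let $y$ have coordinates $(Y_0,z_0)$ as in~\eqref{eq:normalform}, and let $Y_0=U\Sigma W^\top$ be a thin SVD.
  Define $y_t=(Y_0+tUW^\top,z_0)$ for small $t\ge0$.
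  Since $\psi\psi^\top\succeq YY^\top$, we have $\sigma_r(\psi(y_t))\ge t$.
  Extend $v$ to a smooth vector field $v_t$ along $\pi(y_t)$ and set
  \[
    \dot X_t=\D\varphi(\pi(y_t))[v_t].
  \]
  Then $\dot X_t\in\Ls_{y_t}$ by~\eqref{eq:transverse}, and $\|\dot X_t\|=O(t)$ because $\dot X_0=0$.

  A Taylor expansion along an eigenvector shows that a \PL{} constant is a lower bound for the nonzero eigenvalues of the Hessian.
  By (U), the nonzero singular values of $\D\psi(y_t)$ are thus at least $\sqrt c\,t$ for $t>0$.
  So $\dot X_t=\D\psi(y_t)[u_t]$ for some vectors $u_t$ that stay bounded as $t\to0$.
  Since $\D\varphi$ is injective over $\Rmn_r$, we get $\D\pi(y_t)[u_t]=v_t$.
  Any accumulation point $u$ of $u_t$ as $t\to0$ satisfies $\D\pi(y)[u]=v$.

  Hence $\pi$ is a submersion, and it is proper because $\psi$ is.
  As $\M$ is connected, Ehresmann's theorem shows that $\pi$ is a fiber bundle with compact fibers.
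  If $\psi$ is one-to-one over $\Rmn_r$, the fiber is a point.
  If $\dim\N=(m+n-r)r=\dim\M$, then $\pi$ is a connected covering.
  The maps $(X,P)\mapsto(tX,P)$ retract $\M$ onto $\Gr(n,n-r)$, whose fundamental group has order two for $n\ge3$.
\end{proof}

\begin{remark}
  None of the three hypotheses can be removed from the statements.
  \begin{itemize}
  \item \emph{Without \textup{(G)}.}
    Let $m=n$ and restrict $LR^\top$ to the connected open set where $L$ or $R$ has rank $r$.
    Locally this lift is a submersion followed by $\varphi$ or $\varphi'$, so (L), (U) and (a)--(c) hold.
    But the points $(0,R)$ and $(L,0)$ are in different cases of Lemma~\ref{lem:linear}, so (d) fails.
  \item \emph{Without \textup{(L)}.}
    Take a chart onto $\R^{\dim\M}$ in the rank-$r$ part of $\M$.
    Let $\theta(x)=(x_1-\beta(x),x_2,\dots)$, where $\beta$ is smooth with compact support and $\partial_1\beta\le1$, with equality only at $0$.
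    Extended by the identity, $\theta$ is a smooth homeomorphism of $\M$.
    It is singular at one point only, where $\D\theta\neq0$.
    For $\psi=\varphi\circ\theta$, that point is critical for $g_A$ only if $A$ is in a proper affine subspace.
    So (G) and (a) hold, but (c) fails.
  \item \emph{Without \textup{(U)}.}
    Let $r=1$ and $n=2$.
    For $u\in\R^m$ and an angle $\tau$, set $\psi(u,\tau)=u\,[\cos\omega\ \ \sin\omega]$ with $\omega=\tau-\sin(\tau)/(1+\|u\|^2)$.
    The induced map $\pi$ is a local diffeomorphism except at $(0,0)$, where it is still transverse to the fibers.
    Since $g_0=\frac12\|u\|^2$, this lift satisfies (G), (L) and (d), but $\pi$ is not a smooth bundle.
  \end{itemize}
\end{remark}

\begin{remark}
  For \emph{symmetric} $n\times n$ matrices of rank at most $r$, no lift satisfies (G), (L) and (a), where targets are now symmetric.
  Indeed, the proof of Proposition~\ref{prop:persist} applies verbatim with $\C_X=\{G=G^\top:XG=0,\ \rank G\le n-r\}$.
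  At a point over $X=0$, such a lift would split the symmetric matrices as $\Ls\oplus\Ls^\perp$, with ranks at most $r$ and $n-r$ respectively.
  Write $I=B+(I-B)$ in this splitting.
  The rank bounds force $B$ to be a projector of rank $r$, say $B=\operatorname{diag}(I_r,0)$.
  For $C\in\Ls$ and small $t$, the Schur complement $tC_{22}-t^2C_{12}^\top(I+tC_{11})^{-1}C_{12}$ of $B+tC$ vanishes, so $C_{12}=0$.
  The same argument with $I-B$ gives $C_{12}=0$ for all $C\in\Ls^\perp$, a contradiction.
\end{remark}

\section{Consequences for generic problems}\label{sec:consequences}

We record two consequences of Section~\ref{sec:critical} and then give examples.

\paragraph{First-order methods.}
For regular costs, the second-order requirement in~\cite[Thm.~4.1]{RB} is not needed.

\begin{corollary}\label{cor:first}
  Let $f$ be regular, with compact sublevel sets in $\bounded$.
  Let $(X_k,P_k)$ be a sequence in $\M$ with non-increasing cost whose accumulation points are critical for $f\circ\varphi$.
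  Then $(X_k)$ is bounded, and all its accumulation points are stationary and have rank $r$.
\end{corollary}
\begin{proof}
  The sequence stays in a compact set, so each accumulation point of $(X_k)$ is the image of a critical point.
  Apply Proposition~\ref{prop:critical} and regularity.
\end{proof}

This covers gradient descent with Armijo line search~\cite[Thm.~4.3.1]{AMS}, from every initial point.

\paragraph{Number of stationary points.}
Let $b_k$ be the number of partitions of $k$ into at most $r$ parts, each at most $n-r$.
These are the Betti numbers modulo $2$ of $\Gr(n,n-r)$~\cite[\S6--7]{MS}.
They are positive for $0\le k\le r(n-r)$ and they sum to $\binom nr$.

\begin{theorem}\label{th:morse}
  Let $f$ be smooth and regular, with compact sublevel sets in $\bounded$.
  Then, for each $k$, the restriction of $f$ to $\Rmn_r$ has at least $b_k$ critical points of index $k$.
  All these bounds are attained by $\frac12\|X-A\|^2$ for almost all $A$.
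\end{theorem}
\begin{proof}
  The function $f\circ\varphi$ is Morse and has compact sublevel sets.
  Its critical points correspond one-to-one to those of $f$ on $\Rmn_r$, with the same indices.
  By~\cite[Thm.~3.5]{Milnor}, $\M$ has the homotopy type of a CW complex with one $k$-cell for each critical point of index $k$.
  Since $\M$ deformation retracts onto $\Gr(n,n-r)$, there are at least $b_k$ such cells.
  For almost all $A$, the cost $\frac12\|X-A\|^2$ is regular and has $\binom nr$ critical points in total, which forces equality for each $k$.
\end{proof}

\paragraph{Matrix sensing and weighted approximation.}
Noise in the data is enough to ensure regularity.

\begin{corollary}
  Let $\mathcal A\colon\Rmn\to\R^p$ be linear and injective on $\bounded$.
  For almost all $b\in\R^p$, Corollary~\ref{cor:first} and the bounds of Theorem~\ref{th:morse} apply to $f(X)=\frac12\|\mathcal A(X)-b\|^2$.
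\end{corollary}
\begin{proof}
  Injectivity means that $\ker\mathcal A$ contains no nonzero matrix of rank at most $2r$.
  In particular, the sublevel sets of $f$ in the closed cone $\bounded$ are compact.
  Up to a constant, $f(X)=\frac12\|\mathcal A(X)\|^2-\inner{\mathcal A^*b}X$.
  Apply Proposition~\ref{prop:generic} with $\W=\im\mathcal A^*$, and note that null subsets of $\W$ have null preimages under $\mathcal A^*$.
\end{proof}

With $\mathcal A$ invertible, this covers the squared distance to a generic target for any inner product on $\Rmn$.
The Euclidean distance degree counts the complex critical points of rank $r$ for a generic target, so it is at least the number of real ones.
We obtain the following.

\begin{corollary}
  For every inner product on $\Rmn$, the Euclidean distance degree of $\bounded$ is at least $\binom nr$, its value for the Frobenius inner product.
\end{corollary}

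\section{Perspectives}

Three questions remain open.
\begin{itemize}
\item Suppose a lift satisfies (G) and (L), is a submersion over $\Rmn_r$, and maps second-order critical points to stationary points for all costs.
  Must it factor through $\varphi$ or $\varphi'$?
  Our argument does not apply, since $\varphi'$ has these properties and violates~\eqref{eq:star} when $m>n$.
\item Proposition~\ref{prop:generic} does not cover matrix completion with noise only on the observed entries, because the mask annihilates some matrices of rank one.
  For which masks do generic data rule out spurious critical points on $\M$?
\item The proof of Proposition~\ref{prop:persist} is not specific to matrices.
  It turns the existence of a lift with (G), (L) and (a) into a necessary condition on linear subspaces of the tangent cones.
  Which tensor formats meet that condition?
\end{itemize}

\end{document}
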